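\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Gs}{\mathcal{G}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ME}{\mathrm{ME}}
\newcommand{\Rg}{\mathrm{ERg}}
\newcommand{\He}{d_{\mathrm{H}}}

\title{Imprecise Bandits with Finitely Many Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

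\begin{document}
\maketitle

\begin{abstract}
A linear bandit with $A$ arms in dimension $D$ can be learned with regret
about $\sqrt{DN\ln A}$ over $N$ rounds, whether it is stochastic or
adversarial. We ask whether this rate survives in Kosoy's linear imprecise
bandits, where a hypothesis only confines the outcome distribution to a credal
set and regret is measured against the maximin reward. In general it does not.
With four outcomes, a single linear constraint and bounded condition
parameters, the minimax regret for $N\geq A$ is $\sqrt{N\min(A,D^{2})}$ up to
logarithms. In the worst case, the linear structure is therefore useless until
there are about $D^{2}$ arms. For \emph{partial conditional bandits}, whose
constraints fix conditional probabilities, the classical rate does survive. We
bound their regret by $4\sqrt{DN(\ln A+5)}$ plus a term polylogarithmic in $N$,
regardless of how many moves nature has.
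\end{abstract}

\section{Notation}

For a finite set $\B$, we write $\Delta\B\subset\R^{\B}$ for its probability
simplex. The $\ell_{1}$ distance from a point to a set is $d_{1}$. Indices
start from $0$. For a string $b$, its length is $|b|$ and its prefix of length
$i$ is $b_{:i}$. If $P$ is a distribution on strings, $P(a)$ is the probability
of the prefix $a$.

The Hellinger distance is defined by
$\He^{2}(P,Q):=\sum_{b}(\sqrt{P(b)}-\sqrt{Q(b)})^{2}$. Its square is convex in
$P$, does not increase under marginalization, and is at most the
Kullback-Leibler divergence of $P$ from $Q$.

The symbols $O$ and $\Omega$ hide absolute constants. The symbols $\tilde{O}$
and $\tilde{\Theta}$ also hide logarithmic factors.

\section{Background}

\subsection{Classical Bandits with Finitely Many Arms}

Consider a bandit with $A$ arms, rewards in $[-1,+1]$ and time horizon
$N\geq A$. If the arms are unrelated, regret $\Omega(\sqrt{AN})$ is unavoidable
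\cite{ACFS}. This rate is attainable even against an adversary \cite{AB}:

\begin{thm}[Audibert-Bubeck]\label{thm:AB}
There is a randomized policy whose expected total reward, against any adaptive
adversary, is within $O(\sqrt{AN})$ of the expected total reward of every fixed
arm.
\end{thm}

Now suppose that the reward is linear in a known $D$-dimensional feature vector
of the arm. With infinitely many arms, the minimax regret is
$\tilde{\Theta}(D\sqrt{N})$ \cite{DHK}. With $A$ arms it drops to
\begin{equation}\label{eq:classical}
\tilde{O}\left(\sqrt{DN\ln A}\right)
\end{equation}
in both the stochastic and the adversarial model (see \cite{BCK} and Chapters
22 and 27 of \cite{LS}). So linearity starts to help at about $D$ arms, and it
takes exponentially many arms to force regret $D\sqrt{N}$.

\subsection{Imprecise Bandits}

In the imprecise bandits of Kosoy \cite{K}, a hypothesis gives each arm a
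closed convex set of outcome distributions, called a credal set. Nature sees
the history and the selected arm, and then picks any member of that set. The
agent is compared with the reward it could guarantee if it knew the hypothesis.

In a \emph{linear} imprecise bandit, each credal set is cut out by $D_{W}$
linear equations whose coefficients are linear in a $D_{Z}$-dimensional
hypothesis. Two parameters, $R$ and $S$, measure how well conditioned these
equations are (see section~\ref{sec:setting}). The regret bound in \cite{K} is
of order $\sqrt{N}$ and quadratic in $D_{Z}$. It was improved in section 4.1 of
\cite{AK}:

\begin{thm}[Appel-Kosoy]\label{thm:AK}
A linear imprecise bandit with finitely many arms and outcomes admits a policy
with regret $\tilde{O}((S^{-1}+1)RD_{Z}\sqrt{D_{W}N})$.
\end{thm}

\section{Motivation}

Theorem~\ref{thm:AK} ignores the number of arms. Theorem~\ref{thm:AB} also
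applies to imprecise bandits, and it ignores the linear structure. In the
classical theory, using both at once gives (\ref{eq:classical}), which is far
better than using either alone. Our question is whether the same is true in the
imprecise theory.

The answer depends on the kind of law that the hypotheses express. The
following two examples show the distinction.

\begin{example}\label{ex:seen}
A doctor chooses one of $A$ treatment plans. The patient then behaves in some
way $j$, which may depend arbitrarily on the plan and on the past. The doctor
observes $j$. Given the plan $x$ and the behavior $j$, the probability of
recovery is linear in a known feature vector $\phi(x,j)\in\R^{D}$.
\end{example}

\begin{example}\label{ex:noisy}
Suppose instead that the behavior is described by two numbers $m_{1},m_{2}$,
and that the doctor only gets unbiased noisy readings of them. The expected
benefit of plan $x$ is
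\[
m_{0}=g_{x}+u_{x}m_{1}+w_{x}m_{2},
\]
where $g_{x},u_{x},w_{x}$ are unknown linear functions of the features of $x$.
\end{example}

Example~\ref{ex:seen} constrains \emph{conditional probabilities}. We show that
(\ref{eq:classical}) extends to such laws, up to a lower order term, even when
nature and chance alternate many times within a round.

Example~\ref{ex:noisy} constrains only \emph{expected values}. We show that for
such laws it is impossible in general to improve on the better of
Theorems~\ref{thm:AB} and~\ref{thm:AK}, except by logarithms. In particular,
about $D^{2}$ arms suffice to force regret $D\sqrt{N}$. In this regime,
imprecise linear bandits are polynomially harder than both stochastic and
adversarial linear bandits, even when $R$ and $S$ are constants.

\subsection*{Related Work}

The model, the parameters $R$ and $S$, and partial conditional bandits are due
to Kosoy \cite{K}. The lower bounds in \cite{K} all use a continuum of arms,
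and the one that scales with $D_{Z}$ is inherited from stochastic linear
bandits. Appel and Kosoy \cite{AK} developed a general theory of robust
decision making, and Kosoy and Pathak \cite{KP} studied computational
complexity. Maximin regret in games with an observed opponent is studied in
\cite{OLO,ILMTW}. We are not aware of earlier work on the joint dependence on
$A$ and $D_{Z}$ in the imprecise setting.

The closest lower bound we know is due to Jin \cite{Jin}. It concerns linear
contextual bandits in which an adaptive adversary presents a new menu of arms
on every round, and the agent competes with the best arm of each menu. For
polynomially many arms $A\geq D$, the rate there is $D^{3/4}\sqrt{N}$. Like
ours, Jin's adversary works with the remaining posterior uncertainty about the
parameter. In our problem the arms and the benchmark are fixed, nature acts
only through the outcome, and the rate reaches $D\sqrt{N}$.

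The general trade-off between learning the best decision and learning the whole
model is formalized by Liu, Wei and Zimmert \cite{LWZ}, building on
\cite{FRSS}. Our results locate the two families above at opposite ends of this
trade-off.

Several of our tools are standard. The upper bound passes to a Bayesian problem
by minimax duality, as in \cite{BDKP}, and uses the rank argument of Russo and
Van Roy \cite{RV}. Its test statistic is of the kind used in doubly robust
policy evaluation \cite{JL}. The lower bound plants one good arm as in
\cite{ACFS}, among almost orthogonal feature vectors as in \cite{LSW}, and
controls a posterior by the argument behind the van Trees inequality
\cite{GL}. The main new ingredient is a nature policy that obeys the constraint
exactly under every hypothesis and yet erases the signal exactly on average.

\medskip

Section~\ref{sec:setting} gives the definitions. Section~\ref{sec:upper} states
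the upper bound, section~\ref{sec:lower} states the lower bound, and
section~\ref{sec:summary} lists open problems. The proofs are in the
appendices.

\section{Setting}\label{sec:setting}

\subsection{Regret}

Fix a finite set of arms $\A$ with $A:=|\A|$, a finite set of outcomes $\B$ and
a reward function $r:\A\times\B\to[-1,+1]$. The hypotheses form a compact
subset $\Hs$ of a vector space $\Z$ of dimension $D_{Z}$. Each $\theta\in\Hs$
and $x\in\A$ have a non-empty credal set $K_{\theta}(x)^{+}\subseteq\Delta\B$.
Denote
\[
\ME_{\theta}(x):=\min_{P\in K_{\theta}(x)^{+}}\E_{b\sim P}[r(x,b)],
\]
and let $x_{\theta}^{*}$ be a fixed maximizer of $\ME_{\theta}$.

An agent policy $\varphi$ maps each history to a distribution on arms. A nature
policy $\nu$ maps each history and current arm $x$ to a distribution on
outcomes. It is \emph{compatible} with $\theta$ if this distribution always
lies in $K_{\theta}(x)^{+}$. Define
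\[
\Rg_{\theta}(\varphi;N):=N\cdot\ME_{\theta}(x_{\theta}^{*})
-\min_{\nu}\E\Big[\sum_{t<N}r(x_{t},b_{t})\Big],\qquad
\Rg^{*}(N):=\inf_{\varphi}\sup_{\theta\in\Hs}\Rg_{\theta}(\varphi;N),
\]
where the minimum is over $\nu$ compatible with $\theta$.\footnote{In \cite{K}
the agent is deterministic, and nature may also be allowed to output any point
of $\Delta\B$ as the outcome. Either change can only increase $\Rg^{*}$, so our
lower bound holds under those conventions too.}

We always have $\Rg^{*}(N)=O(\sqrt{AN})$. Indeed, let nature draw an outcome
for every arm on every round. The arm $x_{\theta}^{*}$ then has expected total
reward at least $N\cdot\ME_{\theta}(x_{\theta}^{*})$, and Theorem~\ref{thm:AB}
applies.

\subsection{Partial Conditional Bandits}

Let $\B:=\prod_{i<n}\Gs_{i}$ for finite sets $\Gs_{i}$, and let $\St$ be a set
of prefixes of length less than $n$. Assume that $\Hs\subseteq\psi^{-1}(1)$ for
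a linear functional $\psi$ on $\Z$. For every $a\in\St$ and $x\in\A$ we are
given a linear map $f_{a}(x,\cdot):\Z\to\R^{\Gs_{|a|}}$ that sends $\Hs$ into
$\Delta\Gs_{|a|}$. The credal sets are
\[
K_{\theta}(x)^{+}:=\left\{P\in\Delta\B\,\middle|\,
\forall a\in\St,\ c\in\Gs_{|a|}:\ P(ac)=P(a)f_{a}(x,\theta)_{c}\right\}.
\]
Thus chance moves after the prefixes in $\St$, and nature moves after all other
prefixes. In \cite{K} each prefix has its own block of parameters. Our
definition includes that case and also lets prefixes share parameters.

\subsection{Linear Imprecise Bandits}

Let $\W$ be a vector space of dimension $D_{W}$, and let
$F:\A\times\Z\times\R^{\B}\to\W$ be bilinear in its last two arguments. Assume
that $F_{x\theta}:=F(x,\theta,\cdot)$ is onto for all $x\in\A$ and
$\theta\in\Hs$. Let $K_{\theta}(x)^{\flat}$ be the set of
$y\in\ker F_{x\theta}$ whose coordinates sum to $1$. The credal sets are
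$K_{\theta}(x)^{+}:=K_{\theta}(x)^{\flat}\cap\Delta\B$.

Give $\R^{\B}$ the $\ell_{1}$ norm, and give $\W$ the norm
$\|w\|:=\max_{x,\theta}\min\{\|y\|_{1}\mid F_{x\theta}y=w\}$. The parameters
from \cite{K} are
\[
R:=\max_{x,\theta}\|F_{x\theta}\|,\qquad
S:=\inf_{x,\theta}\ \inf_{p\in K_{\theta}(x)^{\flat}\setminus\Delta\B}
\frac{d_{1}(p,\Delta\B)}{d_{1}(p,K_{\theta}(x)^{+})}.
\]

\section{Upper Regret Bound}\label{sec:upper}

Our first result says that partial conditional bandits have the classical rate.

\begin{thm}\label{thm:upper}
For every partial conditional bandit and every $N\geq1$,
\[
\Rg^{*}(N)\leq4\sqrt{D_{Z}N(\ln A+5)}+O\left(n^{4}D_{Z}^{6}\ln^{4}(2nN)\right).
\]
\end{thm}

See Appendix~\ref{app:upper} for the proof. The bound does not depend on the
sets $\Gs_{i}$ or on the number of constraints, and its leading term does not
depend on $n$ either. By comparison, \cite{K} shows $R\leq4n$ and $S=1$ for its
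partial conditional bandits, so Theorem~\ref{thm:AK} gives
$\tilde{O}(nD_{Z}\sqrt{D_{W}N})$.

For $A\geq D_{Z}\geq3$, the leading term is optimal up to the factor
$\sqrt{\ln A}$, since $D_{Z}-1$ unrelated Bernoulli arms form a special case.
The policy is obtained from the minimax theorem, and we make no claim about its
computational cost.

\begin{example}
In Example~\ref{ex:seen}, take $n=2$, let $\St=\Gs_{0}$ be the set of
behaviors, and let $\Gs_{1}$ record whether the patient recovers. Then
$D_{Z}=D+1$ and the leading term is $O(\sqrt{DN\ln A})$ for $A\geq2$. This
holds for any finite number of behaviors, although the patient reacts to the
chosen plan.
\end{example}

\section{Lower Regret Bound}\label{sec:lower}

\subsection{Scaling with $A$}

Our second result says that, for general linear constraints, the unstructured
rate $\sqrt{AN}$ persists far beyond $A=D_{Z}$.

\begin{thm}\label{thm:lower}
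There is an absolute constant $C$ for which the following holds. Let
$R_{0}\geq1$, $S_{0}\in(0,1]$ and $L:=R_{0}/S_{0}$. Let $N\geq A\geq C$ and $D$
be integers with
\[
D\geq C\ln^{5}A,\qquad(LD)^{2}\geq CA\ln^{6}A.
\]
Then there is a linear imprecise bandit with $A$ arms, four outcomes,
$D_{W}=1$, $D_{Z}\leq D$, $R\leq5R_{0}$ and $S\geq S_{0}/30$, such that
\[
\Rg^{*}(N)\geq\frac{1}{256}\sqrt{AN}.
\]
\end{thm}

For instance, take $R_{0}=S_{0}=1$ and $A$ of order $D^{2}/\ln^{6}D$. The
regret is $\Omega(D\sqrt{N}/\ln^{3}D)$, whereas (\ref{eq:classical}) would give
$\tilde{O}(\sqrt{DN})$. Since such a bandit exists for every $N\geq A$, no
lower order term can repair (\ref{eq:classical}). More generally, the theorem
determines the minimax rate for a single constraint.

\begin{cor}\label{cor:rate}
Let $R_{0},S_{0},L$ be as above. Let $A,N\geq C'$ and $D\geq C'\ln^{5}A$, for a
sufficiently large absolute constant $C'$. The supremum of $\Rg^{*}(N)$ over
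linear imprecise bandits with $A$ arms, $D_{W}=1$, $D_{Z}\leq D$, $R\leq5R_{0}$
and $S\geq S_{0}/30$ is
\[
\tilde{\Theta}\left(\min\left(N,\ \sqrt{AN},\ LD\sqrt{N}\right)\right).
\]
\end{cor}

\begin{proof}
The upper bound combines $\Rg^{*}(N)\leq2N$ with Theorems~\ref{thm:AB}
and~\ref{thm:AK}. For the lower bound, apply Theorem~\ref{thm:lower} with
$\min(A,N,\lfloor(LD)^{2}/(64C\ln^{6}(LD))\rfloor)$ arms, and add copies of one
arm until there are $A$.
\end{proof}

\subsection{The Bandit}\label{subsec:bandit}

We now describe the bandit of Theorem~\ref{thm:lower}. Denote
\begin{gather*}
k:=\min\left(A,\left\lfloor\frac{D-1}{4}\right\rfloor\right),\qquad
\ell:=\ln(200A),\\
\alpha:=2\sqrt{\frac{\ell}{k}},\qquad
s:=\left\lfloor\frac{k}{10^{6}\ell^{2}}\right\rfloor,\qquad
\epsilon:=\frac{1}{32}\sqrt{\frac{A}{N}}.
\end{gather*}
Lemma~\ref{lem:design} provides unit vectors $\{c_{x}\in\R^{k}\}_{x\in\A}$ with
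two properties:
\begin{itemize}
\item $|\langle c_{x},c_{x'}\rangle|\leq\alpha$ whenever $x\neq x'$.
\item The Gram matrix of any $s$ or fewer of them has all eigenvalues at least
$\frac12$.
\end{itemize}
Let $\X$ be their span. For $u\in\X$ we abbreviate
$u_{x}:=\langle c_{x},u\rangle$.

The outcomes and the reward are
\[
\B:=\left\{(1,0,0),\ (-\tfrac12,1,0),\ (-\tfrac12,-1,0),\ (0,0,1)\right\}
\subset\R^{3},\qquad r(x,b):=b_{0}.
\]
A distribution on $\B$ is determined by its mean $m\in\R^{3}$. It gives the
last outcome probability $m_{2}$, and each of the first three outcomes
probability
\begin{equation}\label{eq:pm}
p_{m}(b):=\tfrac13\left(1-m_{2}+2m_{0}b_{0}+\tfrac32m_{1}b_{1}\right).
\end{equation}

Let $\Z:=\R\oplus\X^{4}$ and $\W:=\R$. For $\theta=(\theta_{0},g,u,v,w)$,
define $F(x,\theta,y):=\sum_{b}y_{b}f_{x\theta}(b)$, where
\[
f_{x\theta}(b):=(\theta_{0}+v_{x})b_{0}-g_{x}-u_{x}b_{1}
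-(w_{x}-\theta_{0}-8g_{x})b_{2}.
\]
Denote $\kappa:=1/L-1$ and $\kappa':=1+1/R_{0}+8\epsilon/L$. For $z\in\A$, let
$\Hs_{z}$ consist of the vectors $(1,\frac{\epsilon}{L}c_{z},u,v,w)$ that
satisfy
\[
u_{z}=0,\qquad v_{z}=\kappa,\qquad w_{z}=\kappa',\qquad
|u_{x}|,|v_{x}|,|w_{x}|\leq\tfrac12\ \text{ for all }x\neq z.
\]
Finally, let $\Hs:=\bigcup_{z}\Hs_{z}$. The credal set of arm $x$ is given by
\begin{equation}\label{eq:law}
(1+v_{x})m_{0}=g_{x}+u_{x}m_{1}+(w_{x}-1-8g_{x})m_{2}.
\end{equation}
For $\theta\in\Hs_{z}$ and $x=z$, this reads $m_{0}=\epsilon+m_{2}/S_{0}$.
Hence $\ME_{\theta}(z)=\epsilon$.

\begin{prop}\label{prop:params}
This is a linear imprecise bandit with $D_{Z}\leq D$, $R\leq5R_{0}$ and
$S\geq S_{0}/30$.
\end{prop}

In a classical linear bandit, the agent would find $z$ quickly, because every
arm carries a weak signal $g_{x}$ about it. Here nature can cancel that signal
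by making $m_{1}$ slightly correlated with the unknown slope $u_{x}$. Doing so
gradually reveals $u$. But $u$ has about $D$ degrees of freedom, so the search
is slowed by a factor of about $D$. Appendix~\ref{app:lower} proves
Theorem~\ref{thm:lower} and Proposition~\ref{prop:params}.

\section{Summary}\label{sec:summary}

We asked whether finitely many arms and linear structure combine in imprecise
bandits as they do in classical ones. They do for partial conditional bandits,
where the leading term of the regret is $\sqrt{D_{Z}N\ln A}$. They do not for
general linear constraints, where the rate is $\sqrt{N\min(A,D_{Z}^{2})}$
already for one well-conditioned constraint. We leave the following open:
\begin{itemize}
\item Our nature policy depends on the history. We do not know the rate when
nature must fix one distribution per arm in advance.
\item We do not know whether three outcomes suffice in Theorem~\ref{thm:lower},
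or whether its logarithmic factors are needed.
\item The additive term in Theorem~\ref{thm:upper} is large, and we did not try
to optimize it. An explicit algorithm with the same leading term would also be
valuable.
\end{itemize}

\appendix

\section{Upper Bound}\label{app:upper}

The proof has four steps:
\begin{itemize}
\item By minimax duality, it suffices to bound the Bayesian regret of Thompson
sampling.
\item Around the predicted outcome distribution of an arm, the regret is
bounded by a \emph{linear} function of $\theta$. This function is also the mean
of an observable statistic. Both claims hold up to second order errors.
\item The linear part is charged to information about the optimal arm, which
totals at most $\ln A$. The errors are charged to information about $\theta$,
which totals about $D_{Z}\ln N$.
\item The second charge has a small coefficient on arms where all plausible
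hypotheses nearly agree. A volume argument shows that other arms are rarely
selected.
\end{itemize}

In this appendix, $D:=D_{Z}$. We may assume that $\Hs$ spans $\Z$. Give $\Z$
the norm whose unit ball is the absolute convex hull of $\Hs$. Then
$|\psi(\xi)|\leq\|\xi\|$ and $\|f_{a}(x,\xi)\|_{1}\leq\|\xi\|$ for all
$\xi\in\Z$.

\subsection{Linearization}

The identity $p-q=2\sqrt{q}(\sqrt{p}-\sqrt{q})+(\sqrt{p}-\sqrt{q})^{2}$ and the
Cauchy-Schwarz inequality give, for any $P,Q\in\Delta\B$ and $G:\B\to\R$,
\begin{equation}\label{eq:change}
|\E_{P}G-\E_{Q}G|\leq2\He(P,Q)\sqrt{\E_{Q}G^{2}}+\He^{2}(P,Q)\max|G|.
\end{equation}

Fix an arm $x$ and any $Q\in\Delta\B$. For every prefix $a$ of length less than
$n$, let $q_{a}\in\Delta\Gs_{|a|}$ be the conditional distribution of the next
symbol under $Q$. It is chosen arbitrarily if $Q(a)=0$. Define $V(b):=r(x,b)$
for $b\in\B$, and $V(a):=\sum_{c}q_{ac}V(ac)$ for shorter prefixes. For
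$a\in\St$ and $\xi\in\Z$, let
$\delta_{ac}(\xi):=f_{a}(x,\xi)_{c}-\psi(\xi)q_{ac}$. Finally, with $0/0:=0$,
define
\begin{align*}
Y(b)&:=\sum_{i:\,b_{:i}\in\St}\left(V(b_{:i+1})-V(b_{:i})\right), &
M(\xi)&:=\E_{Q}G_{\xi},\\
G_{\xi}(b)&:=\sum_{i:\,b_{:i}\in\St}\sum_{c}\delta_{b_{:i}c}(\xi)V(b_{:i}c), &
h(\xi)&:=\sum_{a\in\St}Q(a)\sum_{c}
\frac{\delta_{ac}(\xi)^{2}}{q_{ac}+|\delta_{ac}(\xi)|}.
\end{align*}

Under $Q$, the sequence $V(b_{:i})$ is a martingale in $[-1,+1]$, and $Y$ is
the sum of a predictable selection of its increments. Therefore
\begin{equation}\label{eq:Y}
\E_{Q}Y=0,\qquad\E_{Q}Y^{2}\leq1,\qquad|Y|\leq2n.
\end{equation}
The function $M$ is linear, and $|G_{\theta}|\leq2n$ for $\theta\in\Hs$. For
$q\geq0$, the function $t\mapsto t^{2}/(q+|t|)$ is even and convex. So $h$ is
even and convex, and it satisfies
\begin{equation}\label{eq:h}
0\leq h(\xi)\leq2n\|\xi\|,\qquad
h(\lambda\xi)\geq\lambda^{2}h(\xi)\quad\text{for }\lambda\in[0,1].
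\end{equation}

The next lemma shows that $M(\theta)$ governs both the mean of $Y$ and the
regret.

\begin{lem}\label{lem:linear}
Let $\theta\in\Hs$ and $P\in K_{\theta}(x)^{+}$. Then:
\begin{enumerate}
\item $M(\theta)^{2}\leq3nh(\theta)$.
\item $h(\theta)\leq16n\He^{2}(P,Q)$.
\item $|\E_{P}Y-M(\theta)|\leq16n\He^{2}(P,Q)$.
\item $\ME_{\theta}(x)-\E_{b\sim Q}[r(x,b)]\leq M(\theta)+32n^{2}h(\theta)$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $f_{a}:=f_{a}(x,\theta)$ and $\delta_{a}:=f_{a}-q_{a}$. Since
$\sum_{c}(q_{ac}+|\delta_{ac}|)\leq3$, Cauchy-Schwarz gives
$\|\delta_{a}\|_{1}^{2}\leq3\sum_{c}\delta_{ac}^{2}/(q_{ac}+|\delta_{ac}|)$.
The quantity $|G_{\theta}(b)|$ is bounded by a sum of at most $n$ terms
$\|\delta_{b_{:i}}\|_{1}$. Hence
\begin{equation}\label{eq:G}
\E_{Q}G_{\theta}^{2}\leq3nh(\theta),
\end{equation}
which implies item 1.

For $p,q\geq0$, the number $q+|p-q|$ lies between $\max(p,q)$ and $2\max(p,q)$.
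The number $(\sqrt{p}+\sqrt{q})^{2}$ lies between $\max(p,q)$ and $4\max(p,q)$.
It follows that
\begin{equation}\label{eq:levels}
\frac12\sum_{i<n}e_{i}\leq h(\theta)\leq4\sum_{i<n}e_{i},\qquad\text{where }
e_{i}:=\sum_{a\in\St:\,|a|=i}Q(a)\He^{2}(f_{a},q_{a}).
\end{equation}
For $a\in\St$ we have $P(ac)=P(a)f_{ac}$, and so
\[
\sqrt{Q(a)}\left(\sqrt{f_{ac}}-\sqrt{q_{ac}}\right)
=\left(\sqrt{Q(a)}-\sqrt{P(a)}\right)\sqrt{f_{ac}}
+\left(\sqrt{P(ac)}-\sqrt{Q(ac)}\right).
\]
The triangle inequality in $\ell_{2}$ gives $\sqrt{e_{i}}\leq2\He(P,Q)$. This
proves item 2.

Conditioning each summand of $Y$ on $b_{:i}$ shows that
$\E_{P}Y=\E_{P}G_{\theta}$. By (\ref{eq:change}), (\ref{eq:G}) and item 2,
\[
|\E_{P}G_{\theta}-\E_{Q}G_{\theta}|
\leq\left(2\sqrt{48}+2\right)n\He^{2}(P,Q)\leq16n\He^{2}(P,Q).
\]
This proves item 3.

For item 4, let $P'$ draw the next symbol from $f_{a}$ after $a\in\St$, and
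from $q_{a}$ after any other $a$. Then $P'\in K_{\theta}(x)^{+}$. The
increments of $V$ that are omitted from $Y$ have mean zero under $P'$, so
\[
\ME_{\theta}(x)-\E_{Q}r\leq\E_{P'}r-\E_{Q}r=\E_{P'}Y.
\]
Let $P^{i}$ draw the first $i$ symbols by the rules of $Q$ and the rest by the
rules of $P'$. Then $P^{0}=P'$, $P^{n}=Q$ and $\He^{2}(P^{i},P^{i+1})=e_{i}$.
The triangle inequality and (\ref{eq:levels}) give
$\He^{2}(P',Q)\leq n\sum_{i}e_{i}\leq2nh(\theta)$. Now apply item 3 to $P'$.
\end{proof}

\subsection{A Volume Argument}

The function $h$ is not quadratic, so we need a substitute for the elliptical
potential lemma.

\begin{lem}\label{lem:potential}
Let $h_{0},\ldots,h_{N-1}$ be even convex functions on $\Z$ that satisfy
(\ref{eq:h}), and let $\beta\geq2n$. Denote
$\Cs_{t}:=\{\xi\in\Z\mid\|\xi\|\leq1,\ \sum_{j<t}h_{j}(\xi)\leq\beta\}$. Then
\[
\sum_{t<N}\max_{\xi\in\Cs_{t}}h_{t}(\xi)\leq32e\beta D^{3}\ln(N+1).
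\]
\end{lem}

\begin{proof}
Let $\Phi_{t}(\xi):=\|\xi\|+\beta^{-1}\sum_{j<t}h_{j}(\xi)$ and
$\Psi_{t}:=\int_{\Z}e^{-\Phi_{t}(\xi)}d\xi$. Since
$\Phi_{N}(\xi)\leq(N+1)\|\xi\|$, we have $\Psi_{N}\geq(N+1)^{-D}\Psi_{0}$.

Fix $\zeta\in\Cs_{t}$. Let $\lambda:=1/(2D)$ and
$T_{\pm}\xi:=(1-\lambda)\xi\pm\lambda\zeta$. Both maps have Jacobian
$(1-\lambda)^{D}\geq\frac12$. Since $\Phi_{t}(\pm\zeta)\leq2$, convexity gives
$\Phi_{t}(T_{\pm}\xi)\leq\Phi_{t}(\xi)+1$. Since
$\lambda\zeta=\frac12(T_{+}\xi-T_{-}\xi)$, we also have
\[
\max\left(h_{t}(T_{+}\xi),h_{t}(T_{-}\xi)\right)\geq h_{t}(\lambda\zeta)
\geq\lambda^{2}h_{t}(\zeta).
\]
Change variables by $T_{+}$ and by $T_{-}$ in
$\Psi_{t}-\Psi_{t+1}=\int(1-e^{-h_{t}/\beta})e^{-\Phi_{t}}$, and add the
results. We get
\[
2(\Psi_{t}-\Psi_{t+1})
\geq\frac{\Psi_{t}}{2e}\left(1-e^{-\lambda^{2}h_{t}(\zeta)/\beta}\right)
\geq\frac{\Psi_{t}}{4e}\cdot\frac{\lambda^{2}h_{t}(\zeta)}{\beta}.
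\]
Hence
$h_{t}(\zeta)\leq32e\beta D^{2}(1-\Psi_{t+1}/\Psi_{t})
\leq32e\beta D^{2}\ln(\Psi_{t}/\Psi_{t+1})$.
It remains to sum over $t$.
\end{proof}

\subsection{Proof of the Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first make $\Hs$ finite. Let $\omega:=1/(nN^{2})$ and
$\Lambda:=D\ln(3nN^{2})\geq1$. The set $\Hs$ contains an $\omega$-net with at
most $e^{\Lambda}$ points. Given $\theta$ and a compatible nature policy,
replace each $f_{a}(x,\theta)$ by $f_{a}(x,\theta')$ for a nearest net point
$\theta'$, keeping nature's own conditional distributions. The distribution of
the history moves by at most $nN\omega/2$ in total variation. Similarly,
$|\ME_{\theta}-\ME_{\theta'}|\leq n\omega$. So the regret of any policy changes
by at most $2$, and we may assume $\ln|\Hs|\leq\Lambda$. We keep the norm on
$\Z$ unchanged.

There are finitely many deterministic agent policies for horizon $N$. By the
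minimax theorem, it suffices to find, for each finitely supported prior on
compatible pairs $(\theta,\nu)$, a policy whose prior expected regret satisfies
the bound. Fix such a prior and write $x^{*}:=x_{\theta}^{*}$. We use Thompson
sampling: each arm $x$ is selected with probability $p_{x}$, the posterior
probability that $x^{*}=x$.

Consider round $t$, and condition on the preceding history. Let $Q_{x}$ be the
distribution of the outcome if $x$ is selected. Let $P_{x}^{\theta}$ and
$P_{x}^{z}$ be the same distribution, further conditioned on $\theta$ and on
$x^{*}=z$ respectively. Credal sets are convex, so
$P_{x}^{\theta}\in K_{\theta}(x)^{+}$. Arms with $p_{x}=0$ are omitted from all
sums. Denote
\[
I_{xz}:=\He^{2}(P_{x}^{z},Q_{x}),\qquad
J_{xz}:=\E\left[\He^{2}(P_{x}^{\theta},Q_{x})\,\middle|\,x^{*}=z\right]
\geq I_{xz}.
\]
Let $I_{t}:=\sum_{x,z}p_{x}p_{z}I_{xz}$ and
$J_{t}:=\sum_{x,z}p_{x}p_{z}J_{xz}$. These are at most the conditional mutual
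information of $(x_{t},b_{t})$ with $x^{*}$ and with $\theta$ respectively. By
the chain rule,
\begin{equation}\label{eq:info}
\E\sum_{t<N}I_{t}\leq\ln A,\qquad\E\sum_{t<N}J_{t}\leq\Lambda.
\end{equation}

Let $Y_{x},M_{x},h_{x}$ be the objects of Lemma~\ref{lem:linear} for the arm
$x$ and the distribution $Q_{x}$. Let $h_{t}:=h_{x_{t}}$, and define $\Cs_{t}$
as in Lemma~\ref{lem:potential} with $\beta:=48n\Lambda$. The set $\Cs_{t}$ is
determined by the history before round $t$.

We check that $\Cs_{t}$ contains $\theta$ with high probability. Let
$H_{t}:=\He^{2}(P_{x_{t}}^{\theta},Q_{x_{t}})$, and let $\pi_{t}$ be the
posterior of $\theta$ before round $t$. Given $\theta$, the history and
$x_{t}$, the variable
\[
\sqrt{\pi_{t}(\theta)/\pi_{t+1}(\theta)}
=\sqrt{Q_{x_{t}}(b_{t})/P_{x_{t}}^{\theta}(b_{t})}
\]
has mean $1-H_{t}/2\leq e^{-H_{t}/2}$. Multiplying over $t$ and using
$\pi_{N}(\theta)\leq1$ gives
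$\E[e^{\sum_{t}H_{t}/2}\mid\theta]\leq\pi_{0}(\theta)^{-1/2}$. Hence
$\E e^{\sum_{t}H_{t}/2}\leq\sqrt{|\Hs|}\leq e^{\Lambda/2}$. By item 2 of
Lemma~\ref{lem:linear} and Markov's inequality, for every $t$,
\begin{equation}\label{eq:conf}
\Pr[\theta\notin\Cs_{t}]\leq\Pr\Big[\sum_{j<N}H_{j}>3\Lambda\Big]
\leq e^{-\Lambda}\leq\frac1N.
\end{equation}

Return to round $t$, conditioned on the history, and denote
\[
B_{x}:=\max_{\xi\in\Cs_{t}}h_{x}(\xi),\qquad
\bar{\theta}_{z}:=\E[\theta\cdot\boldsymbol{1}_{\theta\in\Cs_{t}}\mid x^{*}=z],
\qquad\chi_{z}:=\Pr[\theta\notin\Cs_{t}\mid x^{*}=z].
\]
Let $\chi_{t}:=\sum_{z}p_{z}\chi_{z}$. Call the arm $x$ \emph{settled} if
$3nB_{x}\leq(n\Lambda)^{-2}$. The expected regret of the round is
$\sum_{x}p_{x}\rho_{x}$, where
\[
\rho_{x}:=\E[\ME_{\theta}(x)\mid x^{*}=x]-\E_{b\sim Q_{x}}[r(x,b)].
\]
If $x$ is not settled, then $\rho_{x}\leq2\leq6n^{3}\Lambda^{2}B_{x}$. If $x$
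is settled, item 4 of Lemma~\ref{lem:linear} gives
$\rho_{x}\leq M_{x}(\bar{\theta}_{x})+32n^{2}B_{x}+2\chi_{x}$. Therefore
\begin{equation}\label{eq:round}
\sum_{x}p_{x}\rho_{x}\leq\sum_{x\text{ settled}}p_{x}M_{x}(\bar{\theta}_{x})
+32n^{3}\Lambda^{2}\sum_{x}p_{x}B_{x}+2\chi_{t}.
\end{equation}

Next we bound $M_{x}(\bar{\theta}_{z})$ for settled $x$ and arbitrary $z$. By
(\ref{eq:change}) and (\ref{eq:Y}), the mean of $Y_{x}$ under $P_{x}^{z}$ is at
most $2\sqrt{I_{xz}}+2nI_{xz}$ in absolute value. Averaging item 3 of
Lemma~\ref{lem:linear} over $\theta$, and using $|M_{x}(\theta)|\leq2n$ when
$\theta\notin\Cs_{t}$, we get
\[
|M_{x}(\bar{\theta}_{z})|\leq2\sqrt{I_{xz}}+18n(J_{xz}+\chi_{z}).
\]
So $|M_{x}(\bar{\theta}_{z})|$ is at most twice one of the two terms on the
right. Since $x$ is settled, item 1 of Lemma~\ref{lem:linear} also gives
$|M_{x}(\bar{\theta}_{z})|\leq(n\Lambda)^{-1}$. Together, these imply
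\[
M_{x}(\bar{\theta}_{z})^{2}\leq16I_{xz}+\frac{36}{\Lambda}(J_{xz}+\chi_{z}).
\]
Consider the matrix with entries $\sqrt{p_{x}p_{z}}\,M_{x}(\bar{\theta}_{z})$,
indexed by settled $x$ and $z$. Its rank is at most $D$, so its trace is at
most $\sqrt{D}$ times its Frobenius norm. That is,
\[
\sum_{x\text{ settled}}p_{x}M_{x}(\bar{\theta}_{x})
\leq\sqrt{D\left(16I_{t}+\frac{36}{\Lambda}(J_{t}+\chi_{t})\right)}.
\]

Finally, sum (\ref{eq:round}) over $t$ and take expectations. By
(\ref{eq:conf}), $\E\sum_{t}\chi_{t}\leq1$, so the third term contributes at
most $2$. By Cauchy-Schwarz and (\ref{eq:info}), the first term contributes at
most $\sqrt{DN(16\ln A+72)}$. The sum $\sum_{x}p_{x}B_{x}$ is the conditional
mean of $\max_{\Cs_{t}}h_{t}$. So, by Lemma~\ref{lem:potential}, the second
term contributes at most
\[
32n^{3}\Lambda^{2}\cdot32e\beta D^{3}\ln(N+1)
=O\left(n^{4}D^{6}\ln^{4}(2nN)\right).\qedhere
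\]
\end{proof}

\section{Lower Bound}\label{app:lower}

We draw $u,v,w$ from Gaussian priors and let nature treat the arms $x\neq z$ in
two ways. While an arm has been selected only a few times, nature uses the
agent's uncertainty about $u_{x}$ to make its outcomes look exactly uniform.
Before this uncertainty runs out, nature switches to a fixed distribution that
depends only on $v_{x}$ and $w_{x}$. Few arms can reach this second stage, and
their values of $v_{x},w_{x}$ say almost nothing about $z$. The agent can
therefore only find $z$ by selecting it.

We use the notation of subsection~\ref{subsec:bandit}, together with
\[
\sigma^{2}:=\frac{1}{32\ell},\qquad
\tau:=\left\lceil\frac{N}{s}\right\rceil,\qquad
V_{0}:=\frac{1}{1000\ell^{2}},\qquad
\eta:=\frac{\alpha\epsilon}{LV_{0}}
=\frac{2000\,\ell^{5/2}\epsilon}{L\sqrt{k}}.
\]
By taking $C$ large, we can make $\ell$, $k/\ell^{5}$ and
$(Lk)^{2}/(A\ell^{6})$ exceed any given constant. Since $k\leq A\leq N$, we
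have $\tau+4\alpha^{2}N=O(N\ell^{2}/k)$. Therefore
$\eta^{2}(\tau+4\alpha^{2}N)=O(A\ell^{7}/(Lk)^{2})$. So we may assume
\begin{equation}\label{eq:const}
1\leq s\leq\frac{A}{20},\qquad\alpha\leq\frac19,\qquad
\eta\leq\frac{\epsilon}{4}\leq\frac{1}{128},\qquad
100\eta^{2}(\tau+4\alpha^{2}N)\leq\ell.
\end{equation}

\subsection{Features and Priors}

\begin{lem}\label{lem:design}
There are unit vectors $\{c_{x}\}_{x\in\A}$ with the two properties required in
subsection~\ref{subsec:bandit}.
\end{lem}

\begin{proof}
Take the columns of a $k\times A$ matrix $\Phi$ with independent uniform
entries $\pm1/\sqrt{k}$. By Hoeffding's inequality, the first property fails
with probability at most $A^{2}e^{-2\ell}<\frac12$. For the second we use
Theorem 5.2 in \cite{BDDW}. It gives absolute constants $a_{1},a_{2}>0$ with
the following property. If $s\leq a_{1}k/\ln(A/s)$, then with probability at
least $1-2e^{-a_{2}k}$, we have $\|\Phi y\|_{2}^{2}\geq\frac12\|y\|_{2}^{2}$
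for all $y$ with at most $s$ non-zero coordinates. For large $C$, the condition
on $s$ holds and this probability exceeds $\frac12$.
\end{proof}

Let $\gamma$ be the Gaussian distribution $\mathcal{N}(0,\sigma^{2}I)$ on $\X$.
Given $z\in\A$ and $a\in\R$, let $\gamma_{a}$ be the distribution of
$w\sim\gamma$ conditioned on $w_{z}=a$. In other words, it is the distribution
of $ac_{z}+w^{\perp}$, where $w^{\perp}$ is $\mathcal{N}(0,\sigma^{2}I)$ on the
orthogonal complement of $c_{z}$ in $\X$. The next lemma shows that $s$ queries
cannot detect this conditioning.

\begin{lem}\label{lem:pad}
Let $|a|\leq\frac94$. Consider a procedure that adaptively queries $w_{x}$ for
at most $s$ arms $x\neq z$, using internal randomness independent of $w$. The
distributions of its transcript for $w\sim\gamma$ and for $w\sim\gamma_{a}$ are
within total variation distance $0.05$.
\end{lem}

\begin{proof}
Fix the internal randomness. Let $T$ be the set of queried arms, and let $\Pi$
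be the orthogonal projection onto the span of $\{c_{x}\}_{x\in T}$. The two
properties of the features give
\[
\omega:=\|\Pi c_{z}\|_{2}^{2}\leq2s\alpha^{2}
\leq\bar{\omega}:=\frac{8}{10^{6}\ell}.
\]
For each fixed set $T_{0}$, the event $T=T_{0}$ depends only on
$(w_{x})_{x\in T_{0}}$. So conditional distributions and likelihood ratios can
be computed as if $T$ were fixed.

Under $\gamma$, given the transcript, $w_{z}$ has distribution
$\mathcal{N}(\mu,\sigma^{2}(1-\omega))$, where
$\mu:=\langle\Pi c_{z},w\rangle$. Hence $\E\mu=0$ and
$\E\mu^{2}=\sigma^{2}\E\omega\leq\sigma^{2}\bar{\omega}$. By Bayes' rule, the
likelihood ratio of $\gamma_{a}$ to $\gamma$ on the transcript is this
conditional density at $a$, divided by the $\mathcal{N}(0,\sigma^{2})$ density
at $a$. The Kullback-Leibler divergence of the first transcript distribution
from the second is therefore
\[
\E_{\gamma}\left[\frac{\ln(1-\omega)}{2}
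+\frac{(a-\mu)^{2}}{2\sigma^{2}(1-\omega)}-\frac{a^{2}}{2\sigma^{2}}\right]
\leq\frac{(a^{2}+\sigma^{2})\bar{\omega}}{2\sigma^{2}(1-\bar{\omega})}
\leq\frac{6\bar{\omega}}{\sigma^{2}}<0.002.
\]
The claim follows from Pinsker's inequality.
\end{proof}

\subsection{The Nature Policy}

Fix $z\in\A$ and $v,w\in\X$, and let $g:=\frac{\epsilon}{L}c_{z}$. We define a
nature policy $\nu_{u}$ simultaneously for all $u\in\X$ with $u_{z}=0$, by
recursion on the history. A tilde denotes clipping to $[-\frac12,+\frac12]$.
Call an arm \emph{open} if it was selected at least $\tau$ times on previous
rounds, and \emph{closed} otherwise.

Let $\pi_{t}$ be the posterior density of $u$ before round $t$. It is obtained
from the prior $\gamma_{0}$ and the outcome probabilities that $\nu_{u}$
assigned on earlier rounds. It depends on the history but not on the agent
policy. (An outcome that has probability zero for every $u$ leaves it
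unchanged.) Let $U_{t}(x)$ and $V_{t}(x)$ be the mean and the variance of
$\tilde{u}_{x}$ under $\pi_{t}$. When arm $x$ is selected on round $t$, the
policy $\nu_{u}$ chooses the mean outcome $m$ as follows:
\begin{enumerate}
\item If $x=z$, then $m:=(\epsilon,0,0)$.
\item If $x\neq z$ is open, then
$m:=\left(\dfrac{\tilde{w}_{x}-1}{8(1+\tilde{v}_{x})},\ 0,\ \dfrac18\right)$.
\item If $x\neq z$ is closed, then $m_{2}:=0$ and
\[
m_{1}:=\begin{cases}
-g_{x}\cdot\dfrac{\tilde{u}_{x}-U_{t}(x)}{V_{t}(x)}
&\text{if }V_{t}(x)\geq V_{0},\\[2mm]
0&\text{otherwise,}
\end{cases}
\qquad m_{0}:=\frac{g_{x}+\tilde{u}_{x}m_{1}}{1+\tilde{v}_{x}}.
\]
\end{enumerate}

The following lemma collects the properties of these rules. Its last item is
the exact cancellation on which the proof rests.

\begin{lem}\label{lem:rules}
The rules define probability distributions on $\B$. Moreover:
\begin{enumerate}
\item If $(1,g,u,v,w)\in\Hs_{z}$, then $\nu_{u}$ is compatible with this
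hypothesis.
\item Whenever $x\neq z$, we have $m_{0}\leq\epsilon/2$.
\item Under rule 3, for a fixed history and each of the first three outcomes
$b$, the quantity $\ln p_{m}(b)$ is a bounded $10\eta$-Lipschitz function of
$u_{x}$.
\item Under rule 3, if $V_{t}(x)\geq V_{0}$, then $\E_{u\sim\pi_{t}}[m]=0$.
\end{enumerate}
\end{lem}

\begin{proof}
Rule 1 clearly defines a distribution. Under rule 2 we have
$m_{0}\in[-\frac38,0]$, so the numbers (\ref{eq:pm}) are positive. Under rule 3
we have $|g_{x}|\leq\alpha\epsilon/L=\eta V_{0}$. Hence $|m_{1}|\leq\eta$ and
$|m_{0}|\leq2\eta\leq\epsilon/2$, and so $3p_{m}(b)\geq\frac34$. This proves
the first claim and item 2.

If $(1,g,u,v,w)\in\Hs_{z}$, then clipping has no effect at any $x\neq z$.
Substitution shows that each rule satisfies (\ref{eq:law}), which is item 1.

Under rule 3, as functions of $u_{x}$, $m_{1}$ is $\eta$-Lipschitz and $m_{0}$
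is $3\eta$-Lipschitz. So $3p_{m}(b)$ is $7.5\eta$-Lipschitz, and item 3
follows.

For item 4, the definition of $m_{1}$ gives $\E m_{1}=0$ and
$\E[\tilde{u}_{x}m_{1}]=-g_{x}$. Hence $\E m_{0}=0$.
\end{proof}

We now show that the posterior variances are unlikely ever to drop below
$V_{0}$. The idea is to bound the Fisher information of the posterior in the
direction of each arm.

\begin{lem}\label{lem:variance}
Let $u\sim\gamma_{0}$, and let any agent policy play against $\nu_{u}$. With
probability at least $0.99$, we have $V_{t}(x)\geq V_{0}$ for all $t<N$ and all
$x\neq z$.
\end{lem}

\begin{proof}
Fix $x\neq z$. Let $\partial$ denote the derivative with respect to $u$ along
the vector $c_{x}-\langle c_{x},c_{z}\rangle c_{z}$. Then
$\partial u_{x}\in[\frac34,1]$, and $|\partial u_{x'}|\leq2\alpha$ for
$x'\notin\{x,z\}$. By item 3 of Lemma~\ref{lem:rules}, $\pi_{t}$ is the
Gaussian density $\pi_{0}$ times the exponential of a bounded Lipschitz
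function. So we can define, almost surely,
\[
\Xi_{t}:=(\partial\ln\pi_{t})(u).
\]

The variable $\Xi_{0}$ is a centered Gaussian with variance at most
$\sigma^{-2}=32\ell$. The increment $\Xi_{t+1}-\Xi_{t}$ vanishes under rules 1
and 2, and equals $\partial\ln p_{m}(b_{t})$ under rule 3. In the latter case,
given $u$, the history and $x_{t}$, it has mean $\sum_{b}\partial p_{m}(b)=0$.
Its absolute value is at most $10\eta|\partial u_{x_{t}}|$. Arm $x$ is selected
at most $\tau$ times while closed. So the squares of these bounds sum to at
most $100\eta^{2}(\tau+4\alpha^{2}N)\leq\ell$.

Thus $\Xi_{t}$ is a martingale for the filtration generated by $u$ and the
history. Hoeffding's lemma gives
$\E e^{\lambda\Xi_{N}}\leq e^{33\ell\lambda^{2}/2}$ for all $\lambda\in\R$.
Integrating over $\lambda\sim\mathcal{N}(0,1/(66\ell))$, we get
\[
\E\exp\left(\frac{\Xi_{N}^{2}}{132\ell}\right)\leq\sqrt2.
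\]

Let $\mathcal{F}_{t}$ be generated by the history before round $t$,
\emph{without} $u$. Apply Doob's maximal inequality to the two non-negative
martingales
\[
\E\left[\exp\left(\frac{\Xi_{N}^{2}}{132\ell}\right)\,\middle|\,
\mathcal{F}_{t}\right]
\qquad\text{and}\qquad
\Pr\left[|u_{x}|\geq\tfrac12\,\middle|\,\mathcal{F}_{t}\right].
\]
The second has mean at most $2e^{-4\ell}$. Outside an event of probability
$\sqrt2e^{-\ell}+4e^{-4\ell}\leq0.01/A$, the first never exceeds $e^{\ell}$ and
the second never exceeds $\frac12$. In that case, Jensen's inequality gives,
for all $t$,
\[
\E_{\pi_{t}}\left[(\partial\ln\pi_{t})^{2}\right]
=\E[\Xi_{t}^{2}\mid\mathcal{F}_{t}]
\leq\E[\Xi_{N}^{2}\mid\mathcal{F}_{t}]\leq132\ell^{2}.
\]
We also have $\E_{\pi_{t}}[\partial\tilde{u}_{x}]\geq\frac34\cdot\frac12$.
Integration by parts and Cauchy-Schwarz now yield
\[
\frac38\leq\E_{\pi_{t}}[\partial\tilde{u}_{x}]
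=-\E_{\pi_{t}}\left[(\tilde{u}_{x}-U_{t}(x))\,\partial\ln\pi_{t}\right]
\leq\sqrt{132\ell^{2}V_{t}(x)}.
\]
Hence $V_{t}(x)\geq V_{0}$. A union bound over $x$ completes the proof.
\end{proof}

\subsection{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The parameters of the bandit are given by Proposition~\ref{prop:params}. Fix an
agent policy. We compare its behavior in four experiments.

\textbf{Experiment 1.} Draw $v,w\sim\gamma$ independently. Every closed arm has
$m=0$, and every open arm follows the formula of rule 2. No arm is treated
specially. Choose $z$ to be an arm that is selected at most $N/A$ times in
expectation. Let $N_{0}:=\lfloor10N/A\rfloor$, and let $E$ be the event that
$z$ is selected at most $N_{0}$ times. By Markov's inequality,
$\Pr_{1}[E]\geq0.9$.

To decide whether $E$ occurs, we can stop as soon as the agent selects $z$ for
the $(N_{0}+1)$-th time. By (\ref{eq:const}), $N_{0}\leq\tau$, so $z$ is closed
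whenever it produces an outcome in the stopped experiment. At most
$N/\tau\leq s$ arms are selected while open. The stopped experiment therefore
queries each of $v$ and $w$ at no more than $s$ arms, all different from $z$.

\textbf{Experiment 2.} This is Experiment 1 with $v\sim\gamma_{\kappa}$ and
$w\sim\gamma_{\kappa'}$. We have $|\kappa|,|\kappa'|\leq\frac94$. Applying
Lemma~\ref{lem:pad} once to $v$ and once to $w$ gives $\Pr_{2}[E]\geq0.8$.

\textbf{Experiment 3.} This is Experiment 2, except that $z$ follows rule 1. By
(\ref{eq:pm}), the $\chi^{2}$-divergence of the distribution with mean
$(\epsilon,0,0)$ from the one with mean $0$ is $2\epsilon^{2}$. By the chain
rule, the Kullback-Leibler divergence between the stopped experiments is at
most $2\epsilon^{2}N_{0}\leq20/1024$. Pinsker's inequality gives
$\Pr_{3}[E]\geq0.7$.

\textbf{Experiment 4.} Draw $u\sim\gamma_{0}$, $v\sim\gamma_{\kappa}$ and
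$w\sim\gamma_{\kappa'}$ independently, and let nature follow $\nu_{u}$.
Condition on $v$ and $w$, and average over $u$. The outcome distribution is
affine in $m$. So, by item 4 of Lemma~\ref{lem:rules}, the next outcome given
the history has \emph{exactly} the same distribution as in Experiment 3, as
long as $V_{t}(x)\geq V_{0}$ for all $x\neq z$. We can couple the two
experiments until this condition first fails. Lemma~\ref{lem:variance} then
gives $\Pr_{4}[E]\geq0.69$.

Let $\theta:=(1,g,u,v,w)$ in Experiment 4. For $x\neq z$, each of
$u_{x},v_{x},w_{x}$ is Gaussian, with variance at most $\sigma^{2}$ and mean at
most $\frac94\alpha\leq\frac14$ in absolute value. Hence
$\Pr[\theta\notin\Hs_{z}]\leq6Ae^{-\ell}=0.03$. It follows that there is some
$\theta\in\Hs_{z}$ with $\Pr_{4}[E\mid\theta]\geq\frac12$.

For this $\theta$, the policy $\nu_{u}$ is compatible and the maximin reward is
at least $\epsilon$. Selecting $z$ yields expected reward $\epsilon$, and
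selecting any other arm yields at most $\epsilon/2$. On the event $E$, other
arms are selected at least $N-N_{0}\geq N/2$ times. We conclude that
\[
\Rg_{\theta}(\varphi;N)\geq\frac12\cdot\frac{N}{2}\cdot\frac{\epsilon}{2}
=\frac{1}{256}\sqrt{AN}.\qedhere
\]
\end{proof}

\subsection{Calculating the Parameters}

\begin{proof}[Proof of Proposition~\ref{prop:params}]
We have $D_{Z}\leq4k+1\leq D$. The set $\Hs$ is compact because the $c_{x}$
span $\X$. Fix $\theta\in\Hs_{z}$ and $x\in\A$, and write $f:=f_{x\theta}$.

Suppose $x\neq z$. Since $|g_{x}|\leq\frac{1}{32}$, we have
$\|f\|_{\infty}\leq2$ and $f(1,0,0)\geq\frac{15}{32}$. Also, one of the two
numbers $f(-\frac12,\pm1,0)$ is at most $-\frac{7}{32}$.

Suppose $x=z$. Then the values of $f$ are
\[
\frac{1-\epsilon}{L},\qquad-\frac{1/2+\epsilon}{L}\ \text{ (twice)},\qquad
-\frac{1}{R_{0}}-\frac{\epsilon}{L}.
\]
In particular, $1/R_{0}\leq\|f\|_{\infty}\leq2/R_{0}$.

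In both cases, $f$ takes a value at least $\lambda\|f\|_{\infty}$ and a value
at most $-\lambda\|f\|_{\infty}$, where $\lambda:=S_{0}/10$. So $F_{x\theta}$
is onto and $K_{\theta}(x)^{+}$ is non-empty.

The least $\ell_{1}$ norm of a solution of $F_{x\theta}y=1$ is
$1/\|f_{x\theta}\|_{\infty}$. Therefore
\[
R=\frac{\max_{x,\theta}\|f_{x\theta}\|_{\infty}}
{\min_{x,\theta}\|f_{x\theta}\|_{\infty}}
\leq\frac{2}{\min(15/32,\,1/R_{0})}\leq5R_{0}.
\]

To bound $S$, consider $p\in K_{\theta}(x)^{\flat}\setminus\Delta\B$. Let
$y\in\Delta\B$ be a nearest point to $p$, at distance $\delta$. Then
$|F_{x\theta}y|\leq\delta\|f\|_{\infty}$. Choose an outcome $b$ with
$|f(b)|\geq\lambda\|f\|_{\infty}$ and $f(b)\cdot F_{x\theta}y\leq0$. Mixing the
point mass at $b$ into $y$, with some weight at most $\delta/\lambda$, produces
an element of $K_{\theta}(x)^{+}$. Hence
\[
d_{1}\left(p,K_{\theta}(x)^{+}\right)\leq\delta+\frac{2\delta}{\lambda}
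\leq\frac{3\delta}{\lambda},
\]
and $S\geq\lambda/3=S_{0}/30$.
\end{proof}

\end{document}
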